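# The Fischer-Burmeister Newton Method Solves Every Convex Quadratic Program: Sharp Global Iteration Bounds without Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the global behaviour of FBRS, the regularized and smoothed Fischer-Burmeister method for convex quadratic programs (QPs). Its convergence theorem assumes a strong second order condition and linearly independent active constraints. We remove both assumptions without adding a proximal loop or a homotopy, and we bound the number of iterations explicitly. From a cold start, a QP with $q$ constraints and a primal-dual solution of size $R$ is solved to tolerance $\tau$ in $O(R/\tau+\sqrt{q(R+\tau)\rho_0}/\tau)$ iterations, where $\rho_0$ is the initial residual. A two-sided linesearch reduces the second term to $q$ times a squared logarithm, and needs $O(\log^2(1/\tau))$ iterations on each fixed solvable QP. The term $R/\tau$ is optimal: no linesearch that keeps the residual from growing can avoid it, and it can be exponential in $q$. If the method does not terminate, its normalized iterates approach the set of infeasibility certificates.

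## I. Introduction

Model predictive control (MPC) and other embedded applications require a convex QP to be solved within each sampling period. A solver for this purpose should tolerate redundant constraints and flat cost directions, and its running time should be predictable. Interior point [2], active set [3] and first order methods [4] have all been adapted to this setting.

Liao-McPherson, Huang and Kolmanovsky [1] proposed a particularly simple alternative, FBRS. It writes the optimality conditions as equations using the Fischer-Burmeister (FB) function [5], fixes one small smoothing parameter, and runs Newton's method with a backtracking linesearch. Their main result [1, Theorems 2–4] is global convergence with a quadratic local rate. It assumes the strong second order sufficient condition (SSOSC) and the linear independence constraint qualification (LICQ). Its steplength estimate depends on the squared norm of the inverse iteration matrix, which can be unbounded on degenerate problems.

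This paper analyzes the same iteration without those assumptions. The argument rests on one identity: the quantity that measures the nonlinearity of the FB function along a Newton direction is, up to a constant, the negative of twice the duality gap at the full Newton step. The gap is convex and is bounded below in terms of the residual. This limits the number of short steps, and no bound on an inverse matrix is needed.

There are four results.

1. FBRS terminates on every solvable QP from every starting point. The iteration bound involves no condition number (Theorem 2).
2. With a two-sided linesearch, the leading term is $R/\tau$, with a constant independent of the dimensions. On each fixed problem the count is polylogarithmic in $1/\tau$ (Theorem 3).
3. The term $R/\tau$ cannot be improved, even under the assumptions of [1]. In particular, the damped FB Newton method is not a polynomial time algorithm (Theorem 1).
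4. If FBRS does not terminate, it detects primal or dual infeasibility (Theorem 4).

Linesearch methods for FB equations go back to [6], [7]. Convergence on degenerate problems has since been obtained by changing the algorithm. The closest work is FBstab [8], which places an FB Newton solver inside a proximal point loop. It converges whenever a solution exists and detects infeasibility, but its convergence theorem does not bound the total number of Newton steps. The smoothing algorithm of [9] also needs only a solution, and rates for other smoothing algorithms are proved under further hypotheses in [10], [11].

Iteration bounds are known for related methods. Hotta, Inaba and Yoshise [12] obtained $O(\tau^{-6}\log(1/\tau))$ for a continuation method, and this was improved in [13]. Xu and Burke [14] obtained a polynomial bound by keeping the iterates interior. Dai, Diao, Liu and Zhang [15] recently proved an $O(\sqrt q\log(1/\tau))$ bound for a smoothing method for linear conic programs. Their method follows a central path with a different merit function and assumes primal and dual Slater points. Bounds with problem dependent constants exist for Levenberg-Marquardt methods [16], and anchored splitting methods attain the order $1/\tau$ [17]. For the Newton-min method with the Harker-Pang linesearch, a lower bound linear in the dimension is given in [18].

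Path following thus has a better worst case dependence on $\tau$ than the method studied here, and Theorem 1 shows that no analysis can close this gap. To our knowledge, neither a condition-free upper bound nor an exponential lower bound was known for the damped FB Newton method itself.

*Notation:* Norms are Euclidean and logarithms are natural. Products, quotients, powers and inequalities of vectors are componentwise, and a scalar added to a vector is added to each component. We write $a_+=\max(a,0)$, and $\mathbf i_j$ is the $j$-th column of the identity matrix.

## II. Problem formulation

We consider

$$\min_z\ \tfrac12 z^THz+f^Tz\quad\text{s.t.}\quad Az\le b, \tag{1}$$

where $H=H^T\succeq0$, $A\in\mathbb R^{q\times n}$ and $q\ge1$. For a primal-dual pair $x=(z,v)$ let

$$y=b-Az,\qquad s=Hz+f+A^Tv .$$

A KKT point satisfies $s=0$, $v\ge0$, $y\ge0$ and $v^Ty=0$. One exists if and only if (1) has a minimizer, and we then call (1) *solvable*. Any two pairs satisfy

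$$(z-z')^T(s-s')+(v-v')^T(y-y')=(z-z')^TH(z-z')\ge0. \tag{2}$$

We keep one condition from [1] throughout.

**Assumption 1.** $\ker H\cap\ker A=\{0\}$.

This is only a normalization. If $f$ is not orthogonal to the common kernel, (1) has no minimizer. Otherwise $z$ can be restricted to the orthogonal complement of that kernel. We do not assume a constraint qualification, a second order condition, strict complementarity or a bounded solution set.

## III. Some concepts from polyhedral analysis

The *violation* of a finite linear system at a point is the norm of the vector formed by its equation residuals and the positive parts of its inequality residuals. If the system is consistent, the distance to its solution set is at most a constant times the violation [21]. If it is inconsistent, Farkas' lemma bounds the violation away from zero.

The FB function and its smoothed version [5], [6] are given by

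$$\phi_\varepsilon(a,a')=a+a'-\sqrt{a^2+a'^2+\varepsilon^2},\qquad \varepsilon\ge0 .$$

Let $F_\varepsilon(x)=(s,\phi_\varepsilon(v,y))$. The roots of $F_0$ are the KKT points, and $\|F_\varepsilon-F_0\|\le\sqrt q\,\varepsilon$. We also use the inequality $|\min(a,a')|\le2|\phi_0(a,a')|$ from [23]. The next lemma follows Robinson's argument for polyhedral error bounds [22].

**Lemma 1.** If (1) is solvable, there are $\bar\omega>0$ and $\kappa\ge1$ with the following property. Whenever $\|F_0(x)\|\le2\bar\omega$, some KKT point $x'$ satisfies $\|(v'-v,y'-y)\|\le\kappa\|F_0(x)\|$, with $v_i'=0$ if $v_i\le y_i$ and $y_i'=0$ if $v_i>y_i$.

*Proof.* Let $J=\{i:v_i\le y_i\}$. Consider the system $s'=0$, $v'_J=0$, $y'_J\ge0$, $y'_{J^c}=0$, $v'_{J^c}\ge0$. Its violation at $x$ is at most $3\|F_0(x)\|$. There are finitely many such systems. Choose $\bar\omega$ small enough to exclude the inconsistent ones, and apply Hoffman's bound to the others. ∎

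## IV. The algorithm and its properties

Fix a tolerance $\tau>0$ and a smoothing parameter $0<\varepsilon\le\tau/(2\sqrt q)$. Equality is used in [1]. Write

$$r=\sqrt{v^2+y^2+\varepsilon^2},\qquad c=v+y-r,\qquad \rho=\|F_\varepsilon(x)\|=\|(s,c)\| .$$

For a regularization parameter $\delta\ge0$, the FBRS direction solves

$$\begin{bmatrix}H&A^T\\-CA&D\end{bmatrix}\begin{bmatrix}\Delta z\\ \Delta v\end{bmatrix}=-\begin{bmatrix}s\\ c\end{bmatrix}, \tag{3}$$

where $C=\operatorname{diag}(1-y/r+\delta)$ and $D=\operatorname{diag}(1-v/r+\delta)$. For $\delta=0$ this is the Newton system for $F_\varepsilon$.

Put $\Delta y=-A\Delta z$, and let a superscript $+$ denote values at $x+\Delta x$. Regularization leaves a residual $\eta=-\delta(\Delta v+\Delta y)$ in the Newton equation, that is, $\nabla F_\varepsilon(x)\Delta x=-F_\varepsilon(x)+(0,\eta)$.

As in [1], $\delta$ has to be small. In place of the inverse norm condition used there, we require

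$$\|\eta\|\le\rho/4,\qquad 2\eta^T(v^++y^+)\le q\varepsilon^2. \tag{4}$$

This test holds for $\delta=0$ and, by continuity, for all sufficiently small $\delta$.

**Algorithm 1 (FBRS).** Given $x^0$, $\sigma\in(0,\frac12)$, $\beta\in(0,1)$ and $\delta\ge0$, repeat for $k=0,1,\dots$:

1. Stop if $\|F_0(x^k)\|\le\tau$.
2. Set $\delta\leftarrow\min(\delta,\rho_k)$ and solve (3). Halve $\delta$ and solve again until (4) holds.
3. Use a linesearch to find $t=t_k\in(0,1]$ with
$$\|F_\varepsilon(x^k+t\Delta x^k)\|^2<(1-2\sigma t)\rho_k^2. \tag{5}$$
4. Set $x^{k+1}=x^k+t_k\Delta x^k$.

The choice $\delta=0$ is always allowed, and then each iteration solves exactly one linear system. We consider two linesearches.

- **Backtracking**, as in [1]: $t_k$ is the first of $1,\beta,\beta^2,\dots$ that satisfies (5).
- **Two-sided**, after Goldstein [24], used with $\delta=0$: $t_k$ satisfies (5), and either $t_k\ge\frac12$ or $\rho_{k+1}^2\ge(1-t_k)\rho_k^2$.

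A two-sided step exists. The continuous function $(\rho^2-\|F_\varepsilon(x+t\Delta x)\|^2)/(t\rho^2)$ tends to $2$ as $t\downarrow0$. If (5) fails at $t=\frac12$, the function is at most $2\sigma<1$ there, so bisection finds a value in $(2\sigma,1]$.

To state the bounds, let $x^*$ be any KKT point and define

$$R_*=\|(z^*-z^0,v^*,y^*)\|,\qquad g_0=(v^0)^Ty^0,$$

$$R(\omega)=R_*+\frac{(g_0)_+}{\max(\omega,\|s^0\|)},\qquad R=R(\tau/2). \tag{6}$$

If $g_0\le0$, for example when $v^0=0$, then $R=R_*$.

We assume that $x^0$ fails the stopping test. At every iterate that fails it,

$$\rho_k>\tau/2\ge\sqrt q\,\varepsilon,\qquad \|F_0(x^k)\|\le2\rho_k. \tag{7}$$

## V. The iteration matrix and the step directions

The matrix in (3) is nonsingular for any positive diagonal $C$ and $D$, because Assumption 1 gives $H+A^TD^{-1}CA\succ0$ [1, Theorem 1]. Since $\varepsilon>0$, the direction is always defined.

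Expanding $c^2$ shows that the level sets of $\phi_\varepsilon$ are hyperbolas:

$$\hat v:=v-c=r-y>0,\qquad \hat y:=y-c=r-v>0,\qquad 2\hat v\hat y=c^2+\varepsilon^2. \tag{8}$$

Let an argument $t\in[0,1]$ denote evaluation at $x+t\Delta x$. Define

$$\Delta r=\frac{v\Delta v+y\Delta y}{r},\qquad \bar r(t)=r+t\Delta r,\qquad e(t)=r(t)-\bar r(t),$$

$$\gamma=\Delta v^2+\Delta y^2-\Delta r^2,\qquad \Gamma=\sum_i\gamma_i .$$

The Cauchy-Schwarz inequality gives $\gamma\ge0$. The following proposition shows that $\gamma$ governs both the complementarity products at the full step and the error of the linear model.

**Proposition 1.** The direction (3) has the following properties.

1. $s(t)=(1-t)s$ and $c(t)=(1-t)c+t\eta-e(t)$. Each $e_i$ is convex, nonnegative and nondecreasing.
2. $r(t)^2=\bar r(t)^2+t^2\gamma$.
3. $2v^+y^+=\varepsilon^2-\gamma+2\eta(v^++y^+)-\eta^2$.
4. If $\bar r_i(t)\ge0$, and in particular if $t^2\gamma_i\le\varepsilon^2$, then
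$$c_i(t)^2\le\big((1-t)c_i+t\eta_i\big)^2+5t^2\gamma_i .$$

*Proof.* Result 1: The first row of (3) gives the formula for $s(t)$. The second row reads $\Delta v+\Delta y-\Delta r=\eta-c$, so

$$v(t)+y(t)-\bar r(t)=(1-t)c+t\eta. \tag{9}$$

This gives the formula for $c(t)$. The claims about $e_i$ hold because $r_i(t)$ is convex and $\bar r_i(t)$ is its tangent at $0$.

Result 2: Both sides equal $r^2+2tr\Delta r+t^2(\Delta v^2+\Delta y^2)$.

Result 3: Take $t=1$ in Result 2 and substitute $\bar r(1)=v^++y^+-\eta$ from (9).

Result 4: Drop the index $i$. If $\bar r(t)\ge0$, then $e(t)r(t)\le e(t)(r(t)+\bar r(t))=t^2\gamma$. Since $|c(t)|\le(1+\sqrt2)r(t)$,

$$c(t)^2-(c(t)+e(t))^2\le2e(t)|c(t)|\le5t^2\gamma .$$

If instead $\bar r(t)<0$, then $\bar r(t_1)=0$ for some $t_1\in(0,t)$. Result 2 then gives $t^2\gamma>t_1^2\gamma=r(t_1)^2\ge\varepsilon^2$. ∎

We write $T_k=\prod_{j<k}(1-t_j)$, so that $s^k=T_ks^0$.

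## VI. A worst case example

Before proving upper bounds, we show what cannot be achieved. The example folds an interval repeatedly, in the spirit of the exponentially long parametric paths of [19]. It turns a nonsymmetric system into a QP by doubling it, as in symmetric duality [20].

**Theorem 1.** There is an absolute constant $c_0>0$ with the following property. For every $m\ge3$ and $\tau>0$ there are a QP with $n=q=2m$, $H\succ0$ and $A$ nonsingular, and a point $x^0$, such that:

1. $g_0\le0$, $\|F_0(x^0)\|\le4\tau$ and $R/\tau\ge4^{m-1}$.
2. Let $0<\varepsilon\le\tau/(2\sqrt q)$ and $\delta=0$. For any steplengths $t_k\in[0,1]$ that keep $\rho_k\le10\tau$, at least $c_0R/\tau$ iterations are needed to reach $\|F_0\|\le\tau$.

These problems satisfy the SSOSC and the LICQ. Since $\rho_0\le4.5\tau$, the theorem covers both linesearches above and every other monotone linesearch on $[0,1]$.

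*Proof.* By scaling $f$, $b$, $x^0$ and $\varepsilon$ together, we may take $\tau=1$.

*The problem.* Let $\lambda=m/(m+1)$, $h_m=1$ and $h_j=2(h_{j+1}/\lambda+20)$ for $j<m$. Then $h_j+40\le(2/\lambda)(h_{j+1}+40)$, so

$$2^{m-1}\le h_1\le56\cdot2^m .$$

Let $B\in\mathbb R^{m\times m}$ have entries $B_{j+1,j}=\lambda$ and zeros elsewhere. Let $p_1=-h_1$ and $p_{j+1}=-\lambda h_j/2$. With $B_\pm=(B\pm B^T)/2$, define

$$Q=\begin{bmatrix}B_+&B_-\\-B_-&-B_+\end{bmatrix},\quad H=\frac{I-Q^2}{h_1^2},\quad A=-\frac{I-Q}{h_1},\quad b=-\tfrac12(p,-p),\quad f=Ab .$$

The matrix $Q$ is symmetric and satisfies $Q(w,w)=(Bw,-Bw)$ and $Q(w,-w)=(B^Tw,B^Tw)$. Hence $\|Q\|=\lambda<1$, so $H\succ0$ and $A$ is nonsingular. We can therefore use $(v,y)$ as coordinates, and substitution gives

$$s=-\big[v-y-Q(v+y)-(p,-p)\big]/h_1. \tag{10}$$

Split $v$ and $y$ into halves. The involution $(v^{(1)},v^{(2)},y^{(1)},y^{(2)})\mapsto(y^{(2)},y^{(1)},v^{(2)},v^{(1)})$ changes $F_\varepsilon$ by a signed permutation. Newton directions are unique, so they preserve its fixed subspace

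$$v=(\alpha,\zeta),\qquad y=(\zeta,\alpha).$$

On this subspace put $u=\alpha-\zeta$ and $w=\alpha+\zeta$. The bracket in (10) is then $(u-Bw-p,\,-(u-Bw-p))$.

*The solution and the starting point.* Let $\bar u_1=h_1$ and $\bar u_{j+1}=\lambda(\bar u_j-h_j/2)$. By induction $h_j\le\bar u_j\le h_1$. The unique KKT point and our starting point are given by

$$(\alpha^*,\zeta^*)=(\bar u-h_1\mathbf i_1,\ h_1\mathbf i_1),\qquad (\alpha^0,\zeta^0)=(\bar u-\mathbf i_m,\ -\mathbf i_m).$$

Then $g_0\le0$ and $s^0=-2(\mathbf i_1,-\mathbf i_1)$. The value $\phi_0(\alpha^0_j,\zeta^0_j)$ is zero for $j<m$ and lies in $[-2,-1]$ for $j=m$. Thus $\|F_0(x^0)\|\le4$, $c^0\le0$ and $c_m^0\le-1$.

The vector $y^0-y^*=-h_1(\mathbf i_1,-\mathbf i_1)-(\mathbf i_m,\mathbf i_m)$ lies in $\ker Q$, so $z^0-z^*=h_1(y^0-y^*)$. Also $\|(v^*,y^*)\|\le\sqrt{2m}\,h_1\le h_1^2$. Therefore $h_1^2\le R\le3h_1^2$, which completes the proof of the first claim.

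*The iterates cross one kink many times.* Suppose the tolerance is reached after $N$ steps, and join consecutive iterates by segments. On each segment $c(t)$ is concave and at most $(1-t)c(0)$. Hence, along the whole polygon, $s=Ts^0$ for a continuous nonincreasing scalar $T$, and

$$-10\le c\le Tc^0\le0 .$$

At termination $T\le1/(2\sqrt2)$. Cut the polygon where $T$ first equals $\frac12$, shortening that step accordingly. On what remains, $c_m\le-\frac12$ and $\sum_kt_k\le\log2$. By (10),

$$u_1=(2T-1)h_1,\qquad u_{j+1}=\lambda(w_j-h_j/2).$$

By (8),

$$w_j=2c_j+\sqrt{u_j^2+2c_j^2+2\varepsilon^2}, \tag{11}$$

so $\big|w_j-|u_j|\big|\le20$. Consequently $|u_j|\ge h_j$ implies $u_{j+1}\ge h_{j+1}$, and $u_j=0$ implies $u_{j+1}\le-h_{j+1}$.

As $u_1$ moves from $h_1$ to $0$, $u_2$ traverses $[-h_2,h_2]$. Each traversal of $[-h_j,h_j]$ by $u_j$ forces two traversals of $[-h_{j+1},h_{j+1}]$ by $u_{j+1}$. If $d_k$ is the distance travelled by $u_m$ inside $[-1,1]$ on segment $k$, it follows that

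$$\sum_kd_k\ge2^{m-1}. \tag{12}$$

*Each crossing adds to the residual.* Let $\bar e_k$ be the value of $e_m(t)$ at the end of segment $k$. By Proposition 1, the final value of $c_m$ is at most $-\frac12\sum_k\bar e_k$. Hence $\sum_k\bar e_k\le20$.

Fix a segment with $d_k>0$. Let $(u',c')$ and $(u'',c'')$ be the values of $(u_m,c_m)$ at the two ends of its portion with $|u_m|\le1$. Put $X'=(u',\sqrt2c',\sqrt2\varepsilon)$ and $X''=(u'',\sqrt2c'',\sqrt2\varepsilon)$. Both have norm at most $15$.

At the midpoint of this portion, $c_m$ differs from $(c'+c'')/2$ by at most $\bar e_k$. The quantities $u_m$ and $w_m$ are affine on the segment, and the right side of (11) is $4$-Lipschitz in $c_j$. Comparing (11) at the midpoint and at the ends gives

$$\|X'\|+\|X''\|-\|X'+X''\|\le8\bar e_k .$$

Multiplying by $\|X'\|+\|X''\|+\|X'+X''\|\le60$ yields $\|X'\|\|X''\|-X'^TX''\le240\bar e_k$. Lagrange's identity then gives

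$$2(u'c''-u''c')^2\le\|X'\|^2\|X''\|^2-(X'^TX'')^2\le450\cdot240\,\bar e_k .$$

Now $u'c''-u''c'=(u'-u'')c'+u'(c''-c')$, where $|u'-u''|=d_k$, $|c'|\ge\frac12$ and $|c''-c'|\le10t_k+\bar e_k$. Therefore

$$d_k/2\le233\sqrt{\bar e_k}+10t_k+\bar e_k .$$

Summing over $k$, and using (12) and the Cauchy-Schwarz inequality, we obtain

$$2^{m-2}\le233\sqrt{20N}+27\le1100\sqrt N .$$

Since $R\le3\cdot56^2\cdot4^m$, the second claim follows. ∎

## VII. Convergence of the algorithm

We first bound $\Gamma$ near the solution set, and then bound its weighted sums along any run. The convergence theorems follow from these estimates.

### A. Key properties of the mapping

The next lemma replaces the nonsingularity of the Jacobian at a solution.

**Lemma 2.** Let (1) be solvable, let $\delta=0$, and take $\bar\omega,\kappa$ from Lemma 1. If $\sqrt q\,\varepsilon\le\rho\le\bar\omega$, then $\Gamma\le52\kappa^2\rho^2$.

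*Proof.* Multiplying (9) at $t=1$ by $r$ gives $\hat yv^++\hat vy^+=\varepsilon^2$. We can therefore write $\hat yv^+=\varepsilon^2/2+\xi$ and $\hat vy^+=\varepsilon^2/2-\xi$. Let $\pi=\hat v\hat y$, so that $\pi\ge\varepsilon^2/2$ by (8). Proposition 1 gives

$$\gamma=\varepsilon^2-2v^+y^+=\varepsilon^2-\frac{\varepsilon^4}{2\pi}+\frac{2\xi^2}{\pi}\ge\frac{2\xi^2}{\pi}.$$

Hence $y^+\ge-\sqrt{\gamma\pi/2}/\hat v$ and $v^+\ge-\sqrt{\gamma\pi/2}/\hat y$.

Since $\|F_0(x)\|\le2\rho$, Lemma 1 supplies a KKT point $x'$. Put $\mu=\sqrt\pi\,(v'/\hat v+y'/\hat y)$. Applying (2) to $x^+$ and $x'$ gives $(v^+)^Ty^+\ge v'^Ty^++y'^Tv^+$. Therefore

$$\Gamma=q\varepsilon^2-2(v^+)^Ty^+\le q\varepsilon^2+\sum_i\sqrt{2\gamma_i}\,\mu_i\le\rho^2+\tfrac12\Gamma+\|\mu\|^2 .$$

If $v_i>y_i$, then $y_i'=0$ and $\hat v_i\ge\sqrt{\pi_i}$, so

$$\mu_i\le\sqrt{\pi_i}+|v_i'-\hat v_i|\le2|c_i|+\varepsilon+|v_i'-v_i| .$$

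The case $v_i\le y_i$ is symmetric. Thus $\|\mu\|\le(3+2\kappa)\rho\le5\kappa\rho$, and $\Gamma\le2\rho^2+50\kappa^2\rho^2$. ∎

### B. Key properties of the gap function

The linesearch uses the residual, but our analysis also uses the gap function

$$G(x)=v^Ty+(z-z^0)^Ts=z^THz+f^Tz+b^Tv-(z^0)^Ts. \tag{13}$$

**Proposition 2.** The function $G$ has the following properties.

1. $G$ is convex and $G(x^0)=g_0$.
2. The iterates satisfy $2G(x^{k+1})\le2(1-t_k)G(x^k)+t_k(2q\varepsilon^2-\Gamma_k)$.
3. If (1) is solvable, then $G(x)\ge-R_*\|F_\varepsilon(x)\|$ for all $x$.

*Proof.* Result 1: This follows from (13), since $H\succeq0$ and $s$ is affine.

Result 2: At the full step $s^+=0$. Proposition 1 and (4) give $2G(x^+)=2(v^+)^Ty^+\le2q\varepsilon^2-\Gamma$. Convexity gives the claim.

Result 3: By (2), and because $v,y>c$ and $v^*,y^*\ge0$,

$$G(x)\ge(z^*-z^0)^Ts+(v^*)^Ty+(y^*)^Tv\ge(z^*-z^0)^Ts+(v^*+y^*)^Tc .$$

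Now use the Cauchy-Schwarz inequality and $(v^*)^Ty^*=0$. ∎

Define $W_0=0$ and $W_{k+1}=(1-t_k)W_k+t_k\Gamma_k$. Induction using Proposition 2 gives

$$0\le W_k\le-2G(x^k)+2T_k(g_0)_++2q\varepsilon^2. \tag{14}$$

**Lemma 3.** Let $\omega>0$, $N\ge1$ and $\rho_{N-1}>\omega$. Suppose that $\max(W_k,W_{k+1})\le E\rho_k$ for all $k<N$. Then, with sums over $k<N$,

$$\sum t_k\le1+\frac1\sigma\log\frac{\rho_0}{\omega},\qquad \sum\frac{t_k\Gamma_k}{\rho_k^2}\le\frac{2E}{\sigma\omega},\qquad \sum t_k\sqrt{\Gamma_k}\le\frac{3\sqrt{E\rho_0}}{\sigma}. \tag{15}$$

The first estimate does not need the hypothesis on $W_k$. If (1) is solvable, that hypothesis holds with $E=2R(\omega)+2q\varepsilon^2/\omega$.

*Proof.* Condition (5) gives $\rho_{k+1}\le(1-\sigma t_k)\rho_k$. Hence

$$\sigma t_k\le\log\frac{\rho_k}{\rho_{k+1}},\qquad \frac{\sigma t_k}{\rho_k}\le\frac1{\rho_{k+1}}-\frac1{\rho_k},\qquad \frac{\sigma t_k\sqrt{\rho_k}}2\le\sqrt{\rho_k}-\sqrt{\rho_{k+1}} .$$

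Sum these inequalities. For the first two, stop at $k=N-2$ and use $t_{N-1}\le1$. This gives the first estimate in (15), together with

$$\sum\frac{t_k}{\rho_k}\le\frac{1+1/\sigma}{\omega},\qquad \sum t_k\sqrt{\rho_k}\le\frac{2\sqrt{\rho_0}}{\sigma}. \tag{16}$$

Next, $t_k\Gamma_k=W_{k+1}-W_k+t_kW_k$. For $a>0$ the weights $\rho_k^{-a}$ increase, and $W_k\ge0$. Summation by parts therefore gives

$$\sum t_k\Gamma_k\rho_k^{-a}\le W_N\rho_{N-1}^{-a}+\sum t_kW_k\rho_k^{-a}\le E\rho_{N-1}^{1-a}+E\sum t_k\rho_k^{1-a}.$$

For $a=2$ the right side is at most $(2+1/\sigma)E/\omega$, which proves the second estimate. For $a=\frac12$ it is at most $(1+2/\sigma)E\sqrt{\rho_0}$. Combining this with (16) by the Cauchy-Schwarz inequality proves the third.

Finally, for $k<N$ we have $\rho_k>\omega$ and $\rho_k\ge T_k\|s^0\|$. Thus $T_k\le\rho_k/\max(\omega,\|s^0\|)$. Both $T_k$ and $\rho_k$ are nonincreasing, so (14) and Proposition 2 give the stated $E$. ∎

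For $\omega=\tau/2$ we may take $E=2R+\tau$.

### C. Global convergence

**Theorem 2.** Let (1) be solvable. From any $x^0$, Algorithm 1 with backtracking is well defined and stops after at most

$$\frac{200}{\beta\sigma}\left(\frac R\tau+\frac{\sqrt{(R+\tau)\rho_0}}{\varepsilon}\right)$$

iterations. For the value $\varepsilon=\tau/(2\sqrt q)$ used in [1], the second term in parentheses is $2\sqrt{q(R+\tau)\rho_0}/\tau$.

*Proof.* Suppose a trial step $t\le\frac12$ is rejected and $t^2\Gamma\le\varepsilon^2$. By Proposition 1 and (4),

$$(1-t)\rho^2\le\|F_\varepsilon(x+t\Delta x)\|^2\le(1-\tfrac34t)^2\rho^2+5t^2\Gamma .$$

Since $(1-t)-(1-\frac34t)^2\ge t/5$, this implies $t\Gamma\ge\rho^2/25$. So every rejected step satisfies at least one of

$$t>\tfrac12,\qquad t\Gamma\ge\rho^2/25,\qquad t\sqrt\Gamma>\varepsilon .$$

All three fail for small $t$, so the linesearch ends. Either $t_k=1$ or $t_k/\beta$ was rejected. In both cases

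$$\beta\le2t_k+25\,\frac{t_k\Gamma_k}{\rho_k^2}+\frac{t_k\sqrt{\Gamma_k}}{\varepsilon}. \tag{17}$$

Suppose $N$ steps are taken. By (7), Lemma 3 applies with $\omega=\tau/2$ and $E=2R+\tau$. Put $Y=\sqrt{(R+\tau)\rho_0}/\varepsilon$. Summing (17) gives

$$\beta\sigma N\le1+2\log(2\rho_0/\tau)+200R/\tau+100+5Y .$$

Since $Y\ge2\sqrt{\rho_0/\tau}\ge1+\log(2\rho_0/\tau)\ge1$, the right side is at most $200R/\tau+107Y$. ∎

The term containing $1/\varepsilon$ comes from components whose tangent $\bar r_i(t)$ changes sign. With the two-sided linesearch, an iteration that is blocked by such a component also doubles its residual. This cannot happen often.

**Theorem 3.** Let (1) be solvable and put $\Lambda=1+\log(\rho_0/\varepsilon)$. From any $x^0$, Algorithm 1 with the two-sided linesearch stops after $N$ iterations, where

$$N\le\frac{512}{\sigma}\left(\frac R\tau+q\Lambda^2\right).$$

Moreover, there is a constant $M$, depending on the QP, $x^0$ and $\sigma$ but not on $\tau$ or $\varepsilon$, such that

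$$N\le M\Lambda+6q\Lambda^2/\sigma .$$

*Proof.* Suppose $N$ steps are taken. By (7) and Lemma 3, $\Lambda\ge1$ and $\sum t_k\le\Lambda/\sigma$. In particular, at most $2\Lambda/\sigma$ steps have $t_k\ge\frac12$.

Consider a step with $t=t_k<\frac12$. The two-sided condition and $s(t)=(1-t)s$ give

$$\sum_i\big[c_i(t)^2-(1-t)^2c_i^2\big]\ge t(1-t)\rho^2\ge t\rho^2/2 .$$

If every summand is at most $32t^2\gamma_i$, then $t\Gamma\ge\rho^2/64$.

Otherwise call the step *doubling*, and let $i$ be an index whose summand is larger. By Proposition 1, $\bar r_i(t)<0$, so $\bar r_i(t_1)=0$ for some $t_1\in(0,t)$. Equation (9) gives $v_i(t_1)+y_i(t_1)=(1-t_1)c_i$, and hence

$$t^2\gamma_i\ge t_1^2\gamma_i=r_i(t_1)^2\ge c_i^2/8+\varepsilon^2 .$$

It follows that $c_i(t)^2>4c_i^2+32\varepsilon^2$. Since also $c_i(t)\le(1-t)c_i$, we conclude that

$$-c_i(t)\ge2\max(|c_i|,\varepsilon). \tag{18}$$

To count the doubling steps, let $\Phi=\sum_i\log\max(1,-c_i/\varepsilon)$. At each iterate, every term lies in $[0,\Lambda]$. A step with $t<\frac12$ lowers a term by at most $-\log(1-t)\le2t$, because $c(t)\le(1-t)c$. A longer step lowers it by at most $\Lambda\le2\Lambda t$. By (18), a doubling step raises one term by at least $\log2$. The number of doubling steps is therefore at most

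$$\frac{q\Lambda+2q\Lambda\sum t_k}{\log2}\le\frac{4q\Lambda^2}{\sigma}.$$

Adding the three kinds of steps gives

$$N\le64\sum_{k<N}\frac{t_k\Gamma_k}{\rho_k^2}+\frac{6q\Lambda^2}{\sigma}. \tag{19}$$

Lemma 3 bounds the sum by $(8R/\tau+4)/\sigma$, which proves the first claim.

For the second claim let $\omega=\max(\bar\omega,\tau/2)$. By Lemma 3, the indices with $\rho_k>\omega$ contribute at most $4(R(\bar\omega)/\bar\omega+1)/\sigma$ to the sum in (19). The remaining indices satisfy $\tau/2<\rho_k\le\bar\omega$. By Lemma 2 they contribute at most $52\kappa^2\sum t_k\le52\kappa^2\Lambda/\sigma$. ∎

On the problems of Theorem 1, with $\varepsilon=\tau/(2\sqrt q)$, Theorems 2 and 3 both give $O(R/\tau)$. Both linesearches therefore take $\Theta(R/\tau)$ iterations there.

### D. Detection of infeasibility

Define

$$\mathcal C=\{(z,v): Hz=0,\ Az\le0,\ A^Tv=0,\ v\ge0,\ f^Tz+b^Tv=-1\}.$$

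An element of $\mathcal C$ has $b^Tv<0$, which proves primal infeasibility, or $f^Tz<0$, which proves dual infeasibility.

**Theorem 4.** Suppose Algorithm 1, with either linesearch, does not stop. Then $\mathcal C\ne\emptyset$, the numbers $\nu_k=-(f^Tz^k+b^Tv^k)$ tend to $+\infty$, and $\operatorname{dist}(x^k/\nu_k,\mathcal C)\to0$.

*Proof.* Inequalities (14), (17) and (19) do not use solvability. If $G(x^k)$ were bounded below, (14) would bound $W_k$. Since $\rho_k>\tau/2$, Lemma 3 would then apply with one value of $E$ for every $N$, and (17) or (19) would bound $N$. Hence $\inf_kG(x^k)=-\infty$.

By (15), $\sum_kt_k<\infty$, so $\prod_{j\ge k}(1-t_j)\ge\frac12$ for large $k$. Proposition 2 gives

$$G(x^{k+1})-q\varepsilon^2\le(1-t_k)\big(G(x^k)-q\varepsilon^2\big).$$

Together these facts show that $G(x^k)\to-\infty$.

Since $\|s^k\|\le\rho_0$, (13) now gives $\nu_k\to\infty$, and $(z^k)^THz^k\le\nu_k$ for large $k$. Thus $Hz^k/\nu_k\to0$ and $A^Tv^k/\nu_k=(s^k-f-Hz^k)/\nu_k\to0$. By (8), $v^k\ge-\rho_0$ and $Az^k\le b+\rho_0$. The violation of the system defining $\mathcal C$ at $x^k/\nu_k$ therefore tends to zero. The two facts recalled at the start of Section III complete the proof. ∎

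### E. Acceptance of unit steps

The function $F_\varepsilon$ need not have a root. For example, it has none if an equality constraint is written as two inequalities. Theorems 2 and 3 apply regardless.

A root does exist if (1) has a Slater point and a nonempty bounded solution set, because the logarithmic barrier problem with parameter $\varepsilon^2/2$ then has a minimizer [25]. The SSOSC and the LICQ imply these conditions. The following corollary thus recovers the conclusions of [1] for $\varepsilon>0$. Its local argument is the one used there.

**Corollary 1.** Let (1) be solvable, and run Algorithm 1 with backtracking, stopping only if $\rho_k=0$. If the run is infinite, then $\rho_k\to0$. If in addition $F_\varepsilon$ has a root $x_\varepsilon$, then $t_k=1$ for all large $k$ and $x^k\to x_\varepsilon$ quadratically.

*Proof.* For each $\omega>0$, Lemma 3 and (17) bound the number of iterates with $\rho_k>\omega$. Hence $\rho_k\to0$.

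The average of $\nabla F_\varepsilon$ over any segment has the form (3) with positive diagonal $C$ and $D$, so it is nonsingular. Thus $F_\varepsilon$ is injective. By the inverse function theorem its inverse is continuous, and so $x^k\to x_\varepsilon$.

The function $F_\varepsilon$ is smooth, its Jacobian is nonsingular at $x_\varepsilon$, and $\delta\le\rho_k$. Therefore $\|x^k+\Delta x^k-x_\varepsilon\|=O(\|x^k-x_\varepsilon\|^2)$ and $\|F_\varepsilon(x^k+\Delta x^k)\|=O(\rho_k^2)$. The unit step eventually satisfies (5). ∎

## VIII. Conclusion

The smoothed FB Newton method needs neither regularity assumptions nor an outer loop to solve convex QPs. It either reaches the requested tolerance or detects infeasibility. On solvable problems its iteration count has an explicit bound that involves no condition number. With a two-sided linesearch, the worst case is $\Theta(R/\tau)$ up to an additive term of order $q\Lambda^2$.

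We have not shown that the term containing $1/\varepsilon$ in Theorem 2 is necessary for backtracking. The unsmoothed case $\varepsilon=0$ and second order cone constraints are also not covered.
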